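\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{LINEAGE TRACING WITH UNRECORDED DIVISIONS:\\
A WORST-CASE THRESHOLD AT ONE THIRD\\ FOR REWEIGHTING BY TREE SHAPE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ventre et al.\ remove proliferation from lineage-traced snapshots by giving weight $2^{-m}$ to a cell that has divided $m$ times. This needs a fully resolved tree, whereas cells can divide more often than their barcodes mutate. We determine how far the method can be extended when each daughter cell mutates independently with a known probability $p$, and there is no death or subsampling. For $p>1/3$, we turn an unresolved tree into an exact sample of the dynamics without branching, with success probability $\theta=\min\{1,(3p-1)/(1-p)\}$. This is optimal among rules that put probability weights on the cells of $K$ trees using only their shapes. Over branching SDEs in dimension at least two, with no prior bound on the coefficients, the best worst-case mean squared error of such a rule for a fate probability is asymptotic to $1/(4\theta K)$ if $p>1/3$. If $p<1/3$, it has the trivial value $1$ for every $K$. For $p\le 1/50$, no estimator of any kind is uniformly consistent on this class. The threshold for unrestricted estimators is left open between $1/50$ and $1/3$.
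\end{abstract}

\section{Introduction}

Single-cell sequencing destroys the cells it measures, so their trajectories have to be inferred from independent snapshots. If cells follow a stochastic differential equation (SDE) with gradient drift and do not divide, Global Waddington-OT (gWOT) does this consistently \cite{LZKS}. Proliferation distorts the snapshots in favour of the states that divide fastest.

Ventre, Forrow, Gadhiwala, Chakraborty, Angel and Schiebinger \cite{V} showed that lineage tracing undoes this distortion. Without death or subsampling, weighting each cell by $2^{-m}$, where $m$ is its generation number, restores the marginals of the SDE in expectation. The same weights define the forward sampling of Nozoe, Kussell and Wakamoto \cite{NKW}. They use only the shape of the tree and need no knowledge of the rates. With $K$ trees, they estimate any probability with mean squared error at most $1/(4K)$, however uneven the growth.

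\bigskip

A barcode records a branch of the tree only if it mutates on that branch. The other branches collapse into multifurcations, and $m$ is lost. This problem is raised in \cite[Section 2.1]{V}, where it is left aside as noise that preprocessing should handle. We ask how many branches can go unrecorded before the rate-free guarantee is lost. For reweighting by tree shape, the answer is two thirds.

\bigskip

Several earlier works are related. Our data are the genotype-collapsed trees of DeWitt et al.\ \cite{DW}, closely related to Bertoin's trees of alleles \cite{B}. We use the observation, made in both papers, that collapsing a Galton--Watson tree in this way gives another one. Mutations tied to divisions have been used to estimate the mean generation number \cite{WPD} and to identify the rates of single-type birth--death models \cite{DS}. Guarantees for reconstructing the tree itself are given in \cite{WZKY,An}, and forward weights with dying lineages are studied in \cite{V,G}. To our knowledge, neither the exact sampler nor the lower bounds below have appeared before.

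There are also two elementary approaches. The first divides weight equally at each multifurcation, as in the equal-splits index \cite{RM}. It is already biased with three cells (Remark~\ref{rem_weights}). The second inverts the binomial thinning in the manner of Good and Toulmin \cite{GT}: a cell with $k$ mutations gets weight $(1-\frac1{2p})^k$, whose mean is $2^{-m}$. The marginals are therefore identifiable for every $p>0$. For $p<1/2$, however, these weights are signed, and on a complete tree of depth $m$ the sum of their squares has mean $(2p)^{-m}\to\infty$.

\subsubsection*{Mathematical overview}

Each tree starts from one cell. Cells move in $\R^g$ according to
\begin{equation}\label{sde}
\mathrm dX_t=-\nabla\Psi(t,X_t)\,\mathrm dt+\sqrt\tau\,\mathrm dB_t
\end{equation}
and divide in two at rate $b(t,x)$. We write $P_t$ for the marginal of \eqref{sde} without branching. Throughout, no cell dies, all cells are observed, and each daughter acquires a new mutation independently with a known probability $p\in(0,1]$ (Assumption~\ref{assu}). The \emph{shape} of an observation is the tree of barcodes, with the cells attached to it but without their states. Set
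\[
\theta(p)=\begin{cases}0,&p\le 1/3,\\[2pt] \dfrac{3p-1}{1-p},&1/3\le p\le 1/2,\\[6pt] 1,&p\ge 1/2.\end{cases}
\]

\begin{theo}\label{thm_sampler}
There is a randomized procedure, using only $p$ and the shape, that either rejects a tree or returns one of its cells, with the following property. For every finite binary genealogy and every leaf $\ell$ of generation $m(\ell)$,
\[
\PP(\ell\text{ is returned})=\theta(p)\,2^{-m(\ell)},
\]
where the probability is over the mutations and the randomization.
\end{theo}

For $p>1/3$, each accepted tree thus gives an exact sample from $P_t$, and the consistency theorem of \cite{V} extends to unresolved trees (Corollary~\ref{cor_gwot}). The idea is to continue the genealogy below its leaves by simulation. It then becomes the infinite binary tree, whatever it was before, and symmetry forces the weights $2^{-m}$.

Our main result is the matching lower bound.

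\begin{defn}
A \emph{reweighting rule} is a possibly randomized map from the shapes of $K$ independent trees, observed at time $T$, to a probability vector on their cells. Let $\hat P$ be the resulting weighted distribution of cell states, and let
\[
R_K(p)=\inf_{\text{rules}}\ \sup_{\text{models},\,A}\ \E\big[(\hat P(A)-P_T(A))^2\big].
\]
The supremum is over the branching SDEs of Section~\ref{sec_setting} and the Borel sets $A\subset\R^g$.
\end{defn}

\begin{theo}\label{thm_minimax}
Let $g\ge2$.
\begin{enumerate}
\item If $p\ge1/2$, then $R_K(p)=1/(4K)$ for every $K$.
\item If $1/3\le p<1/2$, then $KR_K(p)\to 1/(4\theta(p))$ as $K\to\infty$. The limit is infinite at $p=1/3$.
\item If $p<1/3$, then $R_K(p)=1$ for every $K$.
\end{enumerate}
\end{theo}

In the worst case, losing half of the branches therefore costs nothing. Below $p=1/3$, every rule gives almost no weight, in some model, to a fate that is almost certain. The theorem also shows that no larger constant can replace $\theta(p)$ in Theorem~\ref{thm_sampler}.

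For small $p$, signed weights and use of the cell states do not help either.

\begin{theo}\label{thm_all}
Let $g\ge2$ and $p\le1/50$. Fix $\eps>0$, timepoints $t_1<\dots<t_N=T$, and a finite number of trees at each timepoint. There are two branching SDEs, with marginals $P^+_t$ and $P^-_t$, and a half-space $A$ such that
\[
P^+_T(A)\ge1-\eps,\qquad P^-_T(A)\le\eps,
\]
while the two laws of the entire dataset, states included, are within $\eps$ in total variation.
\end{theo}

Both lower bounds concern guarantees that are uniform in the model. The examples depend on the number of trees and have very large coefficients and populations.

\subsection*{Organization of the paper}

Section~\ref{sec_setting} describes the data. Section~\ref{sec_sampler} proves Theorem~\ref{thm_sampler} and the upper bounds. Section~\ref{sec_tools} gives two tools, which are used to prove the lower bounds of Theorem~\ref{thm_minimax} in Section~\ref{sec_lower} and Theorem~\ref{thm_all} in Section~\ref{sec_all}. The appendix realizes our examples as gradient SDEs.

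\section{Recording model and mathematical assumptions}\label{sec_setting}

Fix $g$, $\tau>0$ and $T>0$. A \emph{branching SDE} is given by an initial law, a smooth potential $\Psi$ with Lipschitz gradient, and a bounded birth rate $b\ge0$. Both daughters start at the position of their mother. The bounds on $\Psi$ and $b$ vary with the model. The \emph{genealogy} at time $t$ is the finite binary tree whose vertices are the cells that have lived up to $t$. Its leaves are the observed cells.

\begin{assu}\label{assu}
Each non-root vertex of the genealogy is \emph{marked} with known probability $p$, independently of the other marks, the genealogy and the states. Marks are distinct, inherited, read without error and undated. There is no death or subsampling, and we know which tree each cell belongs to.
\end{assu}

If each daughter receives a Poisson number of mutations with mean $\mu$, then $p=1-e^{-\mu}$. The values $p=1/3$ and $p=1/2$ correspond to $\mu\approx0.41$ and $\mu\approx0.69$.

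The \emph{barcode} of a vertex is its most recent marked ancestor, itself included, or the root if it has none. We observe the tree formed by the barcodes, and the barcode and state of every leaf. Cells are listed in uniformly random order.

We describe shapes recursively. A shape is a finite multiset of \emph{items}. An item is either a cell carrying the root barcode, or the shape of the subtree at a child barcode. We consider only items that can arise from a finite marked binary tree, and we write $Z+F$ for the union of multisets. A \emph{coloured shape} has in addition a sign $\pm$ on each cell.

We say that a cell \emph{grows for time $s$} if it is replaced by the population at time $s$ of a rate-one Yule process started from it, with marks as above. We write $V_s$ for the size of this population, which is geometric with mean $e^s$, and $U_s$ for the number of its cells that keep the initial barcode. Standard facts on branching processes that we use can be found in \cite{AN}.

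\section{Deconvolving proliferation from an unresolved tree}\label{sec_sampler}

\subsection{Barcodes on the infinite tree}

Let $\TT$ be the infinite rooted binary tree, with independent marks. Call a vertex $v$ \emph{giant} if infinitely many of its descendants carry its barcode. Call it \emph{viable} if some infinite descending path starting at $v$ contains no giant vertex. Neither property depends on the mark of $v$. Let $\mathcal B(v)$ be the set of marked strict descendants of $v$ with no mark strictly between them and $v$. Then $v$ is viable if and only if it is not giant and $\mathcal B(v)$ contains a viable vertex.

Let $C_k$ be the Catalan numbers, and set
\[
y(z)=\sum_{k\ge1}C_{k-1}p^k(1-p)^{k-1}z^k=\frac{2pz}{1+\sqrt{1-4p(1-p)z}},\qquad r=y(1).
\]
Thus $r=p/(1-p)$ for $p\le1/2$, and $r=1$ otherwise. We have
\begin{equation}\label{eq_y}
y(z)=pz+(1-p)y(z)^2,\qquad\text{and hence}\qquad (1-p)(1-r^2)=1-r .
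\end{equation}

\begin{lem}\label{lem_theta}
For $k\ge2$, $\PP(v\text{ is not giant},\,|\mathcal B(v)|=k)=C_{k-1}p^k(1-p)^{k-2}$. A vertex is giant with probability $1-r^2$ and viable with probability $\theta(p)$.
\end{lem}

\begin{proof}
There are $C_{k-1}$ full binary subtrees rooted at $v$ with $k$ leaves. The first event occurs when one of them has its $k$ leaves marked and its $k-2$ other non-root vertices unmarked. These probabilities have generating function $y(z)^2$, so their sum is $r^2$.

Give each non-giant vertex $v$ the children $\mathcal B(v)$, and give giant vertices no children. Viability is survival of this Galton--Watson process, whose offspring generating function is $1-r^2+y(z)^2$. By \eqref{eq_y},
\[
r-y=p(1-z)+(1-p)(r^2-y^2).
\]
The fixed-point equation $1-z=r^2-y^2$ is therefore equivalent to $r-y=r^2-y^2$, that is, to $y=r$ or $y=1-r$. Since $y$ increases from $0$ to $r$ on $[0,1]$, a fixed point $z<1$ exists exactly when $r>1/2$. The survival probability is then $r^2-(1-r)^2=2r-1=\theta(p)$.
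\end{proof}

Put $\nu(v)=\infty$ if $v$ is giant, and otherwise let $\nu(v)$ be the number of viable vertices in $\mathcal B(v)$. Then $v$ is viable exactly when $0<\nu(v)<\infty$. The law of $\nu$ is explicit. It is infinite with probability $1-r^2$, and with probability $C_{k-1}p^k(1-p)^{k-2}$ it is drawn from $\mathrm{Bin}(k,\theta(p))$, for $k\ge2$.

\subsection{An exact sampler}

The procedure makes one pass up the observed tree and one pass down.
\begin{enumerate}
\item Give each observed cell $\ell$ an independent variable $\nu_\ell$ with the law of $\nu$.
\item Going up the tree of barcodes, compute
\[
\bar\nu(v)=\sum_{\ell\text{ with barcode }v}\nu_\ell+\#\{\text{child barcodes }v'\text{ with }0<\bar\nu(v')<\infty\}.
\]
\item If $\bar\nu(\mathrm{root})\in\{0,\infty\}$, reject. Otherwise start at the root. At a barcode $v$, return each of its cells $\ell$ with probability $\nu_\ell/\bar\nu(v)$, and move to each child $v'$ having $0<\bar\nu(v')<\infty$ with probability $1/\bar\nu(v)$.
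\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm_sampler}]
Suppose that the root of $\TT$ is viable. Starting there, move repeatedly from $v$ to a uniformly chosen viable vertex of $\mathcal B(v)$. This defines an infinite path $\xi$. The law of the marks and the rule defining $\xi$ are invariant under the automorphisms of $\TT$, which act transitively on each generation. Hence, for each vertex $v$ of generation $m$,
\begin{equation}\label{eq_sym}
\PP(\text{the root is viable},\ v\in\xi)=\theta(p)2^{-m}.
\end{equation}

Now embed the given genealogy in $\TT$, root to root, and draw fresh marks below its leaves. The variables $\nu(\ell)$ at the leaves are independent of each other and of the real marks, so we may take $\nu_\ell=\nu(\ell)$.

An observed barcode $v$ is giant exactly when one of its cells is giant. The set $\mathcal B(v)$ is the disjoint union of the child barcodes of $v$ and of the sets $\mathcal B(\ell)$ over the cells $\ell$ with barcode $v$. By induction from the bottom, $\bar\nu(v)=\nu(v)$. Step 3 therefore rejects exactly when the root is not viable. Otherwise it simulates $\xi$ and returns the leaf through which $\xi$ passes. Apply \eqref{eq_sym} to that leaf.
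\end{proof}

\begin{rem}\label{rem_weights}
For $p\ge1/2$, almost surely all vertices are viable, and the randomization can be integrated out. At a barcode with $a$ child barcodes and $u$ cells, each child barcode receives the fraction
\[
\E\Big[\frac1{a+\nu_1+\dots+\nu_u}\Big]=\int_0^1z^{a-1}y(z)^{2u}\,\mathrm dz
\]
of the incoming weight, and the cells share the rest equally. These weights are nonnegative, sum to one, and have means $2^{-m}$. At $p=1$ they are the weights of \cite{V}.

For example, take $p=1/2$ and a genealogy with three leaves. Let $\ell$ be the leaf of generation one. If its sister is marked, $\ell$ receives $1/2$ when it is marked and $5/6$ when it is not. If its sister is unmarked, it receives $1/3$ on average, by symmetry. The overall mean is $1/2$, whereas equal splitting gives $5/12$.
\end{rem}

\subsection{Consistency and upper bounds}

Following a uniformly chosen daughter at each division gives a solution of \eqref{sde}. Hence $\E\sum_\ell2^{-m(\ell)}\delta_{X_\ell}=P_t$, which is the identity behind \cite{V}. By Theorem~\ref{thm_sampler}, a tree is accepted with probability $\theta(p)$, and given acceptance the returned cell has law $P_t$.

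We recall the consistency theorem of Lavenant et al.\ \cite{LZKS}. Take \eqref{sde} on a smooth compact Riemannian manifold without boundary, with a smooth potential and an initial law of finite entropy. Let $\hat\mu_i$ be the empirical measure of one or more samples from $P_{t_i}$, all independent, at timepoints that become dense in $[0,T]$. Then the minimizer of
\[
R\mapsto\tau H(R\,|\,W^\tau)+\frac1\lambda\sum_i(t_{i+1}-t_i)H(\Phi_h*\hat\mu_i\,|\,R_{t_i})
\]
converges narrowly to the path law of \eqref{sde} as $N\to\infty$ and then $\lambda,h\to0$. Here $H$ is relative entropy, $W^\tau$ is reversible Brownian motion and $\Phi_h$ is the heat kernel.

\begin{cor}\label{cor_gwot}
In this setting, let cells divide at any bounded rate, and suppose that Assumption~\ref{assu} holds with $p>1/3$. Observe one tree at each time $iT/N$. Then gWOT, applied to the returned cells at the accepted timepoints, converges in the same sense to the path law of \eqref{sde}.
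\end{cor}

\begin{proof}
The probability that a fixed interval contains no accepted timepoint is exponentially small in $N$. By Borel--Cantelli, the accepted timepoints almost surely become dense. Conditionally on them, the returned cells are independent with laws $P_{t_i}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_minimax}]
Let $J\sim\mathrm{Bin}(K,\theta)$ be the number of accepted trees. Give equal weights to the returned cells, and arbitrary weights if $J=0$. Then
\[
R_K\le\tfrac14\E[J^{-1};J\ge1]+(1-\theta)^K .
\]
This equals $1/(4K)$ if $\theta=1$, and is asymptotic to $1/(4\theta K)$ if $\theta>0$. The bound $R_K\le1$ always holds.
\end{proof}

\section{Two tools for the lower bounds}\label{sec_tools}

\subsection{Reduction to finitely many cell types}

A \emph{staged model} starts from one cell, has finitely many types, and runs through finitely many stages of two kinds. In a growth stage, each cell of type $i$ grows for a time $s_i\ge0$, and its descendants keep its type. In a switching stage, each cell independently draws a new type from a law depending on its current type. The last stage switches to the two colours $\pm$. We write $\pi$ for the probability of the colour $+$ when the growth stages are omitted.

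\begin{lem}\label{lem_embed}
Let $g\ge2$, $0\le t'<T$, $\eps>0$ and $A=\{x_1>0\}$. For every staged model there are a branching SDE started at $0$, with $\Psi$ and $b$ smooth and compactly supported in $(t',T)\times\R^g$, and laws $\gamma_\pm$ on $\R^g$, such that:
\begin{enumerate}
\item $\gamma_+(A)\ge1-\eps$, $\gamma_-(A)\le\eps$ and $|P_T(A)-\pi|\le\eps$;
\item the law of the genealogy and leaf states at time $T$ is within $\eps$, in total variation, of that of the staged genealogy with states drawn independently from $\gamma_\pm$ according to the colours.
\end{enumerate}
The same $\gamma_\pm$ can be used for two given staged models.
\end{lem}

The proof is in Appendix~\ref{app}. Letting $\eps\to0$ with $K$ fixed shows that the worst-case risk of a rule is at least its risk $\E[(\hat P(+)-\pi)^2]$ on any staged model.

\subsection{Large multifurcations hide small ones}

Let $0<p<1/2$. Let a cell grow for time $\Lambda$, colour its descendants by independent fair coins, and let $Z_\Lambda$ be the coloured shape. We call this growth \emph{giant} if its root is giant when the Yule process is continued forever. This event has probability $1-r^2$ and does not depend on $\Lambda$.

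\begin{lem}\label{lem_mask}
For every finite multiset $F$ of coloured items,
\[
d_\Lambda(F):=\sup_{0\le\psi\le1}\big|\E[\psi(Z_\Lambda+F)-\psi(Z_\Lambda);\ \mathrm{giant}]\big|\longrightarrow0\qquad(\Lambda\to\infty).
\]
The same holds without colours.
\end{lem}

\begin{proof}
By the triangle inequality, we may assume that $F$ is a single item $x$. The branching process $U_t$ tends almost surely to infinity on the giant event, and to zero off it. For fixed $M$, we may thus replace that event by $\{U_{\Lambda-1}\ge M\}$ at a cost $o(1)$.

Condition on the process up to time $\Lambda-1$. Each of the $U_{\Lambda-1}$ cells with the root barcode contributes an independent copy of $Z_1$ to $Z_\Lambda$. Write $\bullet$ for a cell of colour $+$. Both $\{\bullet\}$ and $\{\bullet,x\}$ are values of $Z_1$ with positive probability. Reveal which cells contribute one of these two values, say $U'$ of them, and reveal the descendants of all other cells.

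Then $Z_\Lambda$ is a known multiset plus a $\mathrm{Bin}(U',q)$ number of copies of $x$, where $q\in(0,1)$ depends only on $x$ and $p$. The total variation distance between a binomial law and its shift by one is its largest atom, which is $O((1+U')^{-1/2})$. Since $U'$ is large with high probability when $M$ is large, the claim follows. Forgetting the colours gives the last statement.
\end{proof}

\section{The limit of reweighting}\label{sec_lower}

Let $M_i$ be the total weight that a rule gives to the $i$th tree. In any staged model, we may colour each whole tree by a fair coin tossed at its root, without changing the shapes. The weights are then independent of the coins, so the risk is
\begin{equation}\label{eq_var}
\frac14\,\E\sum_{i=1}^KM_i^2\ \ge\ \frac1{4K}.
\end{equation}
This completes point 1 of Theorem~\ref{thm_minimax}. From now on $p<1/2$.

The obstruction is as follows. Inserting one more division on a lineage halves its correct weight. With probability $1-p>1/2$ the lineage gets no mark from it, and inside a giant multifurcation the new side branch goes unnoticed. A rule that gives weight to cells below a giant vertex must therefore overweight the lengthened lineages.

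\subsection{A model with hidden divisions}

Fix an integer $n$, times $\Delta,s,\Lambda_0,\dots,\Lambda_n$, and $\beta\in(0,1)$. Each cell carries two inherited integers, a \emph{level} and a counter $Y$, both initially zero. There are $n$ epochs, each with two steps.
\begin{enumerate}
\item Each cell independently \emph{surges} with probability $\beta$. A surging cell grows for time $s$. Each resulting cell is independently \emph{kept} with probability $e^{-s}$, in which case its counter increases by one. Otherwise its level increases by one.
\item Every cell grows for time $\Delta$.
\end{enumerate}
The cells present after epoch $n$ are \emph{terminal}. Finally, a terminal cell of level $k$ grows for time $\Lambda_k$. With colours determined by $Y$, this is a staged model. When growth is omitted,
\begin{equation}\label{eq_forward}
Y\sim\mathrm{Bin}(n,\beta e^{-s}).
\end{equation}

Let $c$ be a terminal cell, and let $v$ be its ancestor at the start of epoch $j$. We say that epoch $j$ is \emph{covered} for $c$ if $v$ does not surge in that epoch and has a terminal descendant $c'\ne c$, with the barcode and level of $v$, whose final growth is giant. Let $G_c$ be the number of covered epochs, and $Y_c$ the counter of $c$.

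Fix a rule for $K$ trees. For a shape $o$ with a distinguished cell $\ell$, let
\[
w(o,\ell)=\sum_{i=1}^K\E[\text{weight of }\ell\mid\text{tree }i\text{ has shape }o].
\]
In a single tree, let $W_c$ be the sum of $w$ over the leaves descending from $c$. It is a function of the shape with these leaves tagged, and
\[
W_c\ge0,\qquad\sum_cW_c\le K,\qquad\E\sum_cW_c=1 .
\]
Because the trees are independent and the rule sees only shapes, $\E\sum_cW_c\one\{c\in\mathcal S\}$ is the expected total weight, over all $K$ trees, of the descendants of any class $\mathcal S$ of terminal cells defined tree by tree.

\begin{prop}\label{prop_insert}
Given $K,n,\Delta,s,\beta$ and $\eta>0$, one can choose $\Lambda_0,\dots,\Lambda_n$ so that, for every rule and every $f:\mathbb N\to[0,1]$,
\begin{equation}\label{eq_insert}
\E\sum_cW_c\,G_c\,f(Y_c+1)\ \le\ \frac{e^{2ps+2}}\beta\,\E\sum_cW_c\,Y_c\,f(Y_c)+\eta .
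\end{equation}
\end{prop}

\begin{proof}
Fix an epoch $j$ and condition on the history before it. Fix a cell $v$ alive at its start, of level $k$, and condition also on the descendants of all other cells.

\underline{Step 1}: Let $\mathcal E$ be the event that $v$ surges, exactly one cell is kept, and this cell has the barcode of $v$. Put $z=1-e^{-s}$ and $a(t)=\E[U_tz^{V_t-1}]$, so that $\PP(\mathcal E)=\beta e^{-s}a(s)$. Decomposing at the first division gives
\[
a'(t)=\big(2(1-p)\E[z^{V_t}]-1\big)a(t),\qquad a(0)=1 .
\]
Since $\E[z^{V_t}]\ge1-e^{t-s}$, we get $\ln a(s)\ge(1-2p)s-2$. Hence
\begin{equation}\label{eq_E}
\PP(\mathcal E)\ge\beta e^{-2ps-2}.
\end{equation}

\underline{Step 2}: Let $D$ be the process descending from $v$, given that $v$ does not surge. Given $\mathcal E$, the descendants of the kept cell form a copy of $D$ with all counters increased by one. The other products of the surge add a finite multiset $F$ of items at the barcode of $v$. This multiset is independent of $D$. Among the final growth times, its law involves only $\Lambda_{k+1},\dots,\Lambda_n$.

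Couple the two cases by using the same $D$. For a terminal cell $c$ of $D$, let $W_c$ and $W_c'$ be its weights without the surge and on $\mathcal E$, respectively.

\underline{Step 3}: Condition on $D$ up to the end of epoch $n$, and fix $c$. List the terminal cells $c'\ne c$ of $D$ that have the barcode and level of $v$. Split the event that $j$ is covered for $c$ according to the first $c'$ whose final growth is giant.

Let $Z$ be the shape of the final growth of $c'$. Its items attach at the same barcode as $F$, and neither $Z$ nor $F$ contains a descendant of $c$. Given everything except this growth, we thus have $W_c=\psi(Z)$ and $W_c'=\psi(Z+F)$ for a single function $\psi$ with values in $[0,K]$. Apply the definition of $d_\Lambda$ and sum over $c$ and $c'$:
\[
\E\sum_{c\in D}W_c\one\{j\text{ covered for }c\}f(Y_c+1)\le\E\sum_{c\in D}W_c'f(Y_c+1)+K\,\E[|D|^2]\,\E[d_{\Lambda_k}(F)].
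\]
Here $|D|$ is the number of terminal cells of $D$. Its second moment is finite and does not involve the $\Lambda_i$.

\underline{Step 4}: The left side, multiplied by $1-\beta$, is the contribution of $(j,v)$ to the left side of \eqref{eq_insert}. By Step 2, the first term on the right is at most
\[
\frac1{\PP(\mathcal E)}\,\E\sum_{c\text{ below }v}W_cf(Y_c)\one\{\text{the ancestor of }c\text{ was kept in epoch }j\},
\]
where we no longer condition on whether $v$ surges. Sum over $v$ and $j$ and take expectations. For each $c$, the last indicators add up to $Y_c$. With \eqref{eq_E}, this gives \eqref{eq_insert} up to the error terms of Step 3.

The expected number of pairs $(j,v)$ is finite and does not involve the $\Lambda_i$, and the law of $F$ depends on $v$ only through $j$ and $k$. By Lemma~\ref{lem_mask} and dominated convergence, choosing $\Lambda_n,\Lambda_{n-1},\dots,\Lambda_0$ successively large makes the total error at most $\eta$.
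\end{proof}

\subsection{Between one third and one half}

\begin{proof}[Proof of the lower bound in point 2 of Theorem~\ref{thm_minimax}]
Fix a small $\eta>0$. First take $\beta=0$, so that the model, with its final growths continued forever, is a Yule process on $\TT$.

With probability $1-\theta$ the root is not viable. By K\"onig's lemma, a finite set of giant vertices then meets every infinite path from the root. Almost surely, each of these vertices has a positive lifetime and at least two infinite unmarked lines of descent. If $\Delta$ is small and $n\Delta$ is large, each of them is therefore alive at the start of some epoch and has two distinct giant terminal descendants with its barcode. In that case $G_c\ge1$ for all $c$. We can thus fix $\Delta$ and $n$ so that $\PP(\min_cG_c=0)\le\theta+\eta$.

Next choose $s$ with $ne^{2-(1-2p)s}\le\eta$. Choose $\beta>0$ so small that the probability of any surge is at most $\eta$. Then
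\begin{equation}\label{eq_good}
\PP(\min_cG_c=0)\le\theta+2\eta .
\end{equation}
These choices do not depend on $K$. For each $K$, take the $\Lambda_i$ from Proposition~\ref{prop_insert}.

Consider a rule with worst-case risk $\rho$. If the cells with $Y\ge i$ are coloured $+$, its bias is at most $\sqrt\rho$. Summing over $i=1,\dots,n$ and using \eqref{eq_forward} gives
\[
\E\sum_cW_cY_c\le n\beta e^{-s}+n\sqrt\rho .
\]
Now \eqref{eq_insert} with $f=1$ gives $\E\sum_cW_cG_c\le2\eta+C\sqrt\rho$, where $C$ depends only on $p$ and $\eta$.

Let $I$ be the set of trees with $\min_cG_c=0$. We have shown that $\E\sum_{i\in I}M_i\ge1-2\eta-C\sqrt\rho$. By \eqref{eq_var}, the Cauchy--Schwarz inequality and \eqref{eq_good},
\[
\rho\ \ge\ \frac{\big(\E\sum_{i\in I}M_i\big)^2}{4\,\E|I|}\ \ge\ \frac{(1-2\eta-C\sqrt\rho)_+^2}{4K(\theta+2\eta)} .
\]
By continuity the outer inequality holds for $\rho=R_K$. Along any subsequence on which $KR_K$ is bounded, $R_K\to0$. Thus $\liminf KR_K\ge(1-2\eta)^2/(4(\theta+2\eta))$, and we let $\eta\to0$.
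\end{proof}

\subsection{Below one third}

When $p<1/3$, a positive fraction of the epochs is covered on all lineages at once.

\begin{lem}\label{lem_covered}
Let $p<1/3$. There are $\Delta,\kappa>0$ and $q<1$, depending only on $p$, with the following property. For every $s$ there is $\beta>0$ such that $\PP(\min_cG_c\le\kappa n)\le q^n$ for all $n$.
\end{lem}

\begin{proof}
Since $r<1/2$, \eqref{eq_y} lets us fix $x<1-r^2$ with $2(1-p)x>1$. For small $\Delta$, we can then define $\gamma\in(0,1/3)$ by
\[
e^\Delta-2(1-p)x\,e^{-\Delta}(1-e^{-\Delta})=1-3\gamma .
\]
The function $\Gamma(u)=1-\E[(1-u)^{U_\Delta}]$ is increasing and strictly concave, and it fixes $0$ and $1-r^2$. Hence $\Gamma(x)>x$. Given $s$, choose $\beta>0$ with $(1-\beta)\Gamma(x)\ge x$ and $\beta e^{s+\Delta}\le\gamma$.

Call a cell at an epoch boundary \emph{live} if it has a terminal descendant, possibly itself, with its barcode and level and with giant final growth. A terminal cell is live with probability $1-r^2$. By backward induction, every cell at an epoch boundary is live with probability at least $x$.

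Let $v$ be a cell at the start of an epoch, and $u$ one of its descendants at the end. Call $u$ \emph{screened} if $v$ does not surge and another of these descendants is live and has the barcode of $v$. The epoch is then covered for every terminal descendant of $u$.

Without a surge, $v$ has exactly two such descendants with probability $e^{-\Delta}(1-e^{-\Delta})$. Each is then screened with probability at least $(1-p)x$. So the mean number of unscreened descendants is at most $1-3\gamma+\beta e^{s+\Delta}\le1-2\gamma$, and the mean total number is at most $e^\Delta+\gamma$. With $\zeta=\gamma/(e^\Delta+\gamma)$, this gives
\[
\E\sum_u\zeta^{\one\{u\text{ screened}\}}\le1-\gamma .
\]
Whether $u$ is screened is independent of the descendants of $u$. Induction on the number of remaining epochs therefore gives $\E\sum_c\zeta^{G_c}\le(1-\gamma)^n$. Choose $\kappa>0$ so that $q=\zeta^{-\kappa}(1-\gamma)<1$, and apply Markov's inequality.
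\end{proof}

\begin{proof}[Proof of the lower bound in point 3 of Theorem~\ref{thm_minimax}]
Fix $K$ and $s$. Take $\Delta$ and $\beta$ from Lemma~\ref{lem_covered}, and the $\Lambda_i$ from Proposition~\ref{prop_insert} with $\eta=1$. Colour a cell $+$ if $Y\le y_0:=2n\beta e^{-s}$. By \eqref{eq_forward}, $\pi\to1$ as $n\to\infty$. For any rule, \eqref{eq_insert} with $f=\one_{[0,y_0+1]}$ gives
\[
\E[\hat P(+)]\le Kq^n+\frac1{\kappa n}\,\E\sum_cW_cG_c\one\{Y_c\le y_0\}
\le Kq^n+\frac1{\kappa n}\Big(\frac{e^{2ps+2}}\beta(y_0+1)+1\Big).
\]
As $n\to\infty$, the right side tends to $2\kappa^{-1}e^{2-(1-2p)s}$. This is arbitrarily small for large $s$, because $\kappa$ does not depend on $s$. The squared bias can therefore be made arbitrarily close to $1$.
\end{proof}

\section{A lower bound for arbitrary estimators}\label{sec_all}

We now hide the cell states as well. The two models differ only in the colour of certain cells. These cells carry almost all of the weight $2^{-m}$, and each lies in a subtree attached to a much larger, randomly coloured multifurcation.

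\subsection{Hiding the colours}

Suppose that a first phase has $n$ epochs, and that at the end of each epoch every cell appends a digit from $\{1,\dots,Q\}$ to an inherited word. The cells present after epoch $n$ are again called terminal. Words are ordered lexicographically, and some are declared to be \emph{signal words}. For $\sigma\in\{+,-\}$, complete the model as follows.
\begin{enumerate}
\item Each terminal cell grows for time $L$. Each resulting cell independently becomes a \emph{generator} with probability $\delta$.
\item A generator with word $\alpha$ grows for time $\Lambda_\alpha$. The other cells do not divide.
\item Cells that did not become generators and have a signal word get the colour $\sigma$. All other cells get independent fair colours.
\end{enumerate}

In this section, a cell at the end of an epoch is \emph{live} if some generator descending from it has its barcode and a giant growth. This has probability $1-\E[(1-\delta(1-r^2))^U]$, where $U$ counts its descendants with its barcode when the generators are chosen. The probability tends to $1-r^2$ as $L\to\infty$.

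A terminal cell is \emph{hidden} if its ancestor $v$ at the end of some epoch satisfies the following condition: a generator with giant growth has the barcode of the mother of $v$, and a word larger than the words of all terminal descendants of $v$.

\begin{lem}\label{lem_hidden}
For every $\eta>0$, one can choose the $\Lambda_\alpha$ so that the total variation distance between the coloured shapes for $\sigma=+$ and $\sigma=-$ is at most
\[
\PP(\text{some terminal cell with a signal word is not hidden})+\eta .
\]
\end{lem}

\begin{proof}
Condition on the history up to the choice of generators, and on which generators have giant growths. The law of these data depends neither on $\sigma$ nor on the $\Lambda_\alpha$. Suppose that all terminal cells with signal words are hidden. Change $\sigma$ from $+$ to $-$ below one such cell at a time.

For one change, take $v$ and a generator as in the definition, and let $\alpha$ be the word of the generator. Let $Z$ be the coloured shape of its growth. Let $F$ and $F'$ be the multisets that the subtree at $v$ contributes to the barcode of its mother, before and after the change. They are independent of $Z$, and their laws involve only the $\Lambda_{\alpha'}$ with $\alpha'<\alpha$.

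Given the rest of the tree, the two coloured shapes are the same function of $Z+F$ and of $Z+F'$. The change therefore costs at most
\[
\E\big[d_{\Lambda_\alpha}(F)+d_{\Lambda_\alpha}(F')\big]/(1-r^2)
\]
in total variation. Let the $\Lambda_\alpha$ tend to infinity one at a time, the largest word first. By Lemma~\ref{lem_mask}, each of the finitely many costs vanishes in this iterated limit. The conditional distance is at most one, so dominated convergence removes the conditioning.
\end{proof}

\subsection{Two indistinguishable landscapes}

\begin{proof}[Proof of Theorem~\ref{thm_all}]
In each epoch, let every cell grow for time $\ln3$, and call its descendants a \emph{family}. Each member draws an independent uniform variable $\xi\in[0,1]$ and appends the digit $\lceil Q\xi\rceil$. Put $\varphi(u)=3-2u$. A word $(\alpha_1,\dots,\alpha_n)$ is a signal word if
\[
\prod_{j=1}^n\varphi(\alpha_j/Q)\ge1.9^{\,n}.
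\]
This defines two staged models.

\underline{Step 1}: When growth is omitted, the digits are independent and uniform. Moreover
\[
\exp\int_0^1\ln\varphi(u)\,\mathrm du=3^{3/2}/e>1.91 .
\]
By the law of large numbers, the colour $\sigma$ then has probability as close to $1$ as we wish, provided that $\delta$ is small, $n$ is large, and $Q$ is large given $n$.

\underline{Step 2}: Since $r^2\le1/49^2$, we can choose $L$ so that each cell at the end of an epoch is live with probability at least $0.999$. Call a member of a family \emph{exposed} if no live member with the same barcode has a larger $\xi$.

Sort each barcode class of a family by decreasing $\xi$. Every exposed cell, except the first of its class, comes directly after a cell that is not live. The number of exposed cells is thus at most the number of classes plus the number of cells that are not live.

The family size $V$ is geometric with mean $3$, and $2(V-1)$ cells are born during the epoch. So the mean number of classes is at most $1+4p$. The largest $\xi$ in the family has distribution function $\E[u^V]=u/(3-2u)$. Its cell is exposed, and its mean value of $\varphi$ is $\frac32\ln3$. Bounding $\varphi$ by $3$ for the other exposed cells, we get
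\begin{equation}\label{eq_exposed}
\E\sum_{v\text{ exposed}}\varphi(\xi_v)\le\tfrac32\ln3+3(4p+0.003)\le1.897 .
\end{equation}

\underline{Step 3}: Whether $v$ is exposed is independent of its own descendants. Consider the terminal cells whose ancestors are exposed in all $n$ epochs. By induction from \eqref{eq_exposed}, the sum of $\prod_j\varphi(\xi_j)$ over these cells has mean at most $1.897^n$. Since $\varphi(\xi)\ge\varphi(\lceil Q\xi\rceil/Q)$, the probability that one of them has a signal word is at most $(1.897/1.9)^n$.

\underline{Step 4}: For fixed $n$, the digits within every family are distinct with probability tending to one as $Q\to\infty$. On this event, let $v$ be unexposed. A live member $v'$ of its family has the same barcode and a larger digit. As $v$ shares its barcode with another living cell, it is unmarked, so this is also the barcode of its mother. The generator that makes $v'$ live has a larger word than every terminal descendant of $v$. All these descendants are therefore hidden.

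By Steps 3 and 4 and Lemma~\ref{lem_hidden}, the laws of the two coloured shapes can be made arbitrarily close. Apply Lemma~\ref{lem_embed} with common $\gamma_\pm$ and $t'=t_{N-1}$, or $t'=0$ if $N=1$. The data at earlier timepoints have the same law in both models. The distance for the trees at time $T$ is at most their number times the distance for one tree. Together with Step 1, this proves the theorem.
\end{proof}

Theorem~\ref{thm_sampler} holds for every binary genealogy, including those in which daughters differ at birth. In that wider class the same argument gives a better constant.

\begin{prop}\label{prop_fifth}
Let $p<1/5$ and $\eps>0$. There are two random finite binary genealogies with coloured leaves whose coloured shapes are within $\eps$ in total variation, while $\E\sum_{\ell\text{ of colour }+}2^{-m(\ell)}$ is at least $1-\eps$ for one and at most $\eps$ for the other.
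\end{prop}

\begin{proof}
In each epoch, let every cell divide exactly once, and let its daughters append the digits $1$ and $2$. Since $r<1/4$, there are $r'\in(r,1)$ and $a\in(0,1/2)$ with $2(r')^a<1$. The signal words are those with at least $an$ digits equal to $1$. Their total weight tends to one as $n\to\infty$.

A terminal cell is hidden if, at one of its digits $1$, the sister is unmarked and live. These events are independent along a lineage. By \eqref{eq_y}, each has probability at least $1-r'$ when $L$ is large. The mean number of terminal cells with a signal word that are not hidden is then at most $(2(r')^a)^n\to0$. Take $\delta$ small and apply Lemma~\ref{lem_hidden}.
\end{proof}

\section{Discussion}

Under Assumption~\ref{assu}, the method of \cite{V} needs much less than a resolved tree. For $p\ge1/2$, explicit weights keep its worst-case accuracy. For $1/3<p<1/2$, a tree is asymptotically worth the fraction $\theta(p)$ of a resolved one. Below $1/3$, no reweighting by shape has a nontrivial worst-case guarantee. Unrecorded divisions therefore produce a systematic effect, which such a correction can remove uniformly only when $p$ is large enough.

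Two questions remain open. At $p=1/3$ we show that $KR_K\to\infty$, but we do not decide whether $R_K\to0$. We also do not determine the threshold for estimators that use signed weights or cell states. Uniformly consistent estimation is possible above $1/3$. It is impossible for $p\le1/50$ for branching SDEs, and for $p<1/5$ for arbitrary genealogies. We have not optimized $1/50$.

Our results do not cover death, subsampling, or recorders whose editing probability depends on the state or lifetime of a cell. The lower bounds also leave room for guarantees that use a prior bound on the birth rate, or that deteriorate with the size of the population.

\appendix
\section{Realizing staged models by gradient SDEs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem_embed}]
\underline{Step 1: capture by a well.} Let $[t_0,t_1]$ be a time interval. Let $\chi$ be smooth, positive on its interior and zero elsewhere, and put $a(t)=\int_{t_0}^t\chi$. For the potential $\omega\chi(t)|x-c|^2/2$, a cell starting at $x$ follows
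\[
X_t=c+e^{-\omega a(t)}(x-c)+\sqrt\tau\int_{t_0}^te^{-\omega(a(t)-a(u))}\,\mathrm dB_u .
\]
Integration by parts writes the last integral as an average of the increments $B_t-B_u$. As $\omega\to\infty$, this average concentrates near $u=t$, uniformly in $t$. The integral therefore tends to zero uniformly, almost surely. If $x$ and $c$ are interior to a compact box, the cell stays in the box with probability tending to one, and $X_{t_1}\to c$ in probability.

The law of $X_{t_1}$ is Gaussian. Its standard deviation $\sigma_\omega$ is at least a constant times $e^{-\omega a'}$, where $a'<a(t_1)$ is the integral of $\chi$ over the second half of the interval. Its mean is $c+O(e^{-\omega a(t_1)})$. It is thus within $o(1)$ of $\mathcal N(c,\sigma_\omega^2I)$ in total variation.

With smooth cutoffs, we can perform this operation in finitely many disjoint compact boxes at once. We call it a \emph{capture}. All operations below take place in consecutive subintervals of $(t',T)$, and $\omega$ is chosen last.

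\underline{Step 2: growth.} Number the types, and represent type $i$ by the site $(i,i,0,\dots,0)$. First capture the initial cell from a large box to its site. For a growth stage, use a capture in a small box around each site $i$, with $b=s_i\chi/a(t_1)$ on that box. Until a cell leaves its box, the genealogy is that of the required Yule processes. The expected number of lineages is finite and does not depend on $\omega$, so the probability that a cell leaves tends to zero.

\underline{Step 3: switching.} Let $q_{ij}$ be the switching probabilities. Let the cells diffuse freely for a short time. As $\omega\to\infty$, their first coordinates converge in law to independent Gaussians centred at their types. If the diffusion time is short enough, we can choose disjoint closed intervals $I_{ij}\subset(i-\frac13,i+\frac13)$ whose Gaussian masses are as close to the $q_{ij}$ as we wish.

For large $M$, capture each box $I_{ij}\times[-M,M]^{g-1}$ to an interior point with second coordinate $j$. Then capture each box
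\[
[-M,M]\times[j-\tfrac13,j+\tfrac13]\times[-M,M]^{g-2}
\]
to the site $j$. The staged model has finitely many stages and a finite expected population. Hence its genealogy and types can be coupled with those of the SDE with probability as close to one as we wish.

\underline{Step 4: final states.} In the last capture, number the colours $-$ and $+$ as $1$ and $2$, and use the centres $(-R,1,0,\dots,0)$ and $(R,2,0,\dots,0)$, with $M>R$. Then let the cells diffuse freely until $T$. Let $\gamma_\pm$ be the Gaussians with these centres and covariance $(\sigma_\omega^2+\tau(T-t_1))I$, where $t_1$ is the end of that capture.

Step 1 gives point 2 of the lemma. For large $R$, the laws $\gamma_\pm$ satisfy point 1, and the same coupling with $b=0$ gives the bound on $|P_T(A)-\pi|$. For two staged models, we use the same $R$, the same $\omega$, and the same $\chi$ in the last capture.
\end{proof}

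\end{document}
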